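# Conditional Independence in Distribution Grids: A Partition based Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Deka, Backhaus and Chertkov relates the operational lines of a radial grid to conditional independence among four nodal voltages. This paper replaces its proof by one elementary equivalence, obtained by splitting all unconditioned nodes into two groups. The first and third statements of the theorem follow exactly as stated. The second is false as printed, as a Gaussian grid with five loads shows, because its proof tacitly assumes faithfulness. The equivalence gives that statement under faithfulness, and gives a version for groups of nodes with no added assumption. For linear power flows, we also derive the first and third statements without densities or graphical models, and prove the printed second statement for almost all Gaussian loads.

## I. Introduction

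A distribution grid is usually run as a tree, selected by switches from a larger set of lines. Few of these switches are monitored, so the operator may have to infer the tree from nodal voltages. The method of [1] does this with quartet tests, which ask whether two voltages are independent given two others. It rests on [1, Theorem 1], which is the subject of this paper.

### A. Prior Work

The proof in [1] works in the graphical model of the voltages, which joins nodes at most two hops apart. It deletes pairs of nodes from this graph. It then turns separation into independence by the global Markov property, and connection into dependence by the converse of that property. The three-phase extension [2] restates the first two statements as an equivalence; its proof is in a supplement that we have not examined. A version for dynamical networks [3, Theorem 5.2] applies a d-separation criterion to the two sides of a line and leaves the converse to the reader. A purely graph-theoretic version, proved by inspecting common neighbors, is [4, Theorem 4]. Recovering a tree from its two-hop graph goes back to Ross and Harary [5].

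The converse of the global Markov property is called faithfulness. It can fail even for Gaussian distributions [6]. Proving that it holds for almost all parameters by exhibiting a nonzero polynomial is a standard method [7].

### B. Contribution

Cutting the tree at a line is the idea of [1] and [3]. Our simplification is to keep *all* nodes in the statement, in both directions. No voltage is then integrated out, so conditional independence just means that the density is a product of two factors. The theorem reduces to counting the nodes between two groups on a path of the tree. The proof needs no Markov property theorem, no d-separation and no connectivity argument in the two-hop graph.

One qualification is necessary. The second statement of [1, Theorem 1] cannot be proved as printed, because it is false. We prove the other two statements unchanged, and everything that the argument of [1] establishes for the second. We also give two replacements for it that do not assume faithfulness.

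Section II fixes notation. Section III states the hypothesis, the three statements and the counterexample. Section IV contains the whole of the new proof. Section V, which that proof does not use, treats linear power flows, and Section VI concludes.

## II. Radial Grid: Structure and Power Flows

**Radial Structure:** As in [1], the substation is the voltage reference and is attached by a single line to a finite tree $\mathcal T$ of load nodes. Nodes, leaves, paths and hops refer to $\mathcal T$. We write $V_a$ for the voltage at node $a$, $V_C$ for the voltages on a set $C$, and $\perp$ for independence.

**Linear Models:** These are needed only for the counterexample and for Section V. With $V=0$ at the substation, they have the form

$$P_k=\sum_{j\sim k}\frac{V_k-V_j}{z_{jk}},\tag{1}$$

where the sum includes the substation if it is adjacent to $k$.

- In the DC model, $V=\theta$ is the phase, $P=p$ is the active injection, and $z>0$ is the inverse susceptance. LinDistFlow with fixed active power has the same form.
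- In the Linear Coupled (LC) model, $V=\varepsilon+i\theta$, where $\varepsilon$ is the magnitude deviation. Here $P=p-iq$, where $q$ is the reactive injection, and $z=r+ix$ with $r\ge0$ and $x>0$.

Summing (1) over the nodes below a line shows that the voltage difference across the line is $z$ times their total injection. This gives the familiar formula (see [8])

$$V_j=\sum_k G(j,k)P_k,\tag{2}$$

where $G(j,k)$ is the sum of $z$ over the lines shared by the routes from the substation to $j$ and to $k$. The matrix $G$ is the inverse of the matrix in (1).

## III. Graphical Model of Nodal Voltages

**Graphical Model:** The hypothesis of [1, Theorem 1] is that the voltage density $\mathcal P(V)$ has as its graphical model the graph $\mathcal{GM}$ that joins nodes at most two hops apart. This means that the density factors along $\mathcal{GM}$ and that no edge of $\mathcal{GM}$ is superfluous.

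**Assumption 1:** $\mathcal P(V)$ is a product of factors, none of which involves two nodes more than two hops apart.

**Assumption 2:** The voltages at two nodes at most two hops apart are dependent given all other voltages.

In [1] the factors are the nodal injection densities and the terms of a separable Jacobian determinant. Assumption 2 comes from the definition there of the neighborhood of $u$ as the smallest set that screens $V_u$ from the rest. If $V_u$ and $V_w$ were independent given all other voltages, some screening set would omit $w$.

**The Three Statements:** Under this hypothesis, [1, Theorem 1] asserts the following, with $a,b,c,d$ always distinct.

- **S1.** For every edge $(ab)$ between non-leaf nodes, some $c,d$ satisfy $V_c\perp V_d\mid V_a,V_b$.
- **S2.** If $(ab)$ is not an edge, no $c,d$ satisfy $V_c\perp V_d\mid V_a,V_b$.
- **S3.** If $a,b$ are more than two hops apart, some edge $(cd)$ satisfies $V_a\perp V_b\mid V_c,V_d$.

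The argument given for S2 shows only that $\mathcal{GM}$ stays connected when $a$ and $b$ are deleted. To conclude S2, the density must be *faithful on quartets*: $V_c\perp V_d\mid V_a,V_b$ may hold only if deleting $a,b$ disconnects $c$ from $d$ in $\mathcal{GM}$. This does not follow from the hypothesis.

**Gaussian Counterexample:** Take the DC model with all $z=1$. Join a node $o$ to the substation and to four leaves $a,b,c,d$. Then

$$p_o=5\theta_o-\theta_a-\theta_b-\theta_c-\theta_d,\qquad p_k=\theta_k-\theta_o\quad(k=a,b,c,d).$$

Let the injections be independent centered Gaussians, with variance $1/4$ at $a$, $1/5$ at $b$, and $1$ elsewhere. The density of $\theta$ is proportional to $e^{-Q/2}$, where

$$Q=p_o^2+4p_a^2+5p_b^2+p_c^2+p_d^2 .$$

Each $p_k$ involves only $k$ and its neighbors, so Assumption 1 holds. The coefficient of $\theta_u\theta_w$ in $Q$ is negative for neighbors and positive for nodes two hops apart, so Assumption 2 holds.

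Gaussian conditional covariances do not depend on the conditioning values, so we may put $\theta_a=\theta_b=0$. Then

$$\begin{aligned}Q&=(5\theta_o-\theta_c-\theta_d)^2+9\theta_o^2+(\theta_c-\theta_o)^2+(\theta_d-\theta_o)^2\\&=(6\theta_o-\theta_c-\theta_d)^2+\theta_c^2+\theta_d^2 .\end{aligned}$$

Integrating out $\theta_o$ leaves a multiple of $e^{-\theta_c^2/2}e^{-\theta_d^2/2}$. Hence $\theta_c\perp\theta_d\mid\theta_a,\theta_b$, although $(ab)$ is not an edge. So S2 fails.

A lower bound on the depth of the tree does not help. Attach a path of any length to $a$, and divide $p_a$ into independent Gaussian parts among $a$ and the new nodes. Both assumptions hold for the same reasons as before, and by (2) the five original voltages are unchanged.

## IV. Partition based Conditional Independence

We use only the elementary description of conditional independence by densities [9, Section 3.1]. If $C,S,D$ partition the nodes, then $V_C\perp V_D\mid V_S$ holds exactly when

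$$\mathcal P(V)=g(V_C,V_S)\,h(V_D,V_S)\quad\text{almost everywhere}\tag{3}$$

for some functions $g$ and $h$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $a\ne b$, and split the other nodes into nonempty sets $C$ and $D$. The following are equivalent:*

1. *$V_C\perp V_D\mid V_a,V_b$.*
2. *No node of $C$ is within two hops of a node of $D$.*
3. *$(ab)$ is an edge, and every path from $C$ to $D$ uses it.*

*Proof.* $1\Leftrightarrow2$. Under 2, no factor of the density involves both $C$ and $D$, so grouping the factors gives (3). Conversely, suppose (3) holds, and let $u\in C$ and $w\in D$. Then $g$ omits $V_w$ and $h$ omits $V_u$, so these two voltages are independent given all others. By Assumption 2, $u$ and $w$ are more than two hops apart.

$2\Leftrightarrow3$. On a path from $C$ to $D$, take the first node of $D$ and the last node of $C$ before it. Under 2, at least two nodes lie between them. These can only be $a$ and $b$, which are therefore consecutive on the path. Conversely, a path with $a$ and $b$ in its interior has at least three hops. ∎

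**Corollary 1** (Theorem 1 of [1], corrected). *Under Assumptions 1 and 2, statements S1 and S3 hold. If $(ab)$ is not an edge, then:*

- *the other nodes cannot be split into two nonempty groups whose voltages are independent given $V_a,V_b$;*
- *deleting $a$ and $b$ leaves $\mathcal{GM}$ connected.*

*In particular, S2 holds for every density that is faithful on quartets.*

*Proof.* The two sides of an edge between non-leaf nodes, with its endpoints removed, satisfy condition 3. Hence any two voltages on opposite sides are independent given the voltages at the endpoints. This gives S1. Applied to the second edge of the path from $a$ to $b$, it gives S3.

If $(ab)$ is not an edge, condition 3 fails for every split. So conditions 1 and 2 also fail for every split, and these are the two listed claims. ∎

**Remark:** A graphical model is sometimes defined by "separation implies independence" in place of Assumption 1. The result covers that reading too. Assumption 1 was used only for $2\Rightarrow1$, which is then an instance of the definition.

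## V. Quartet Tests under Linear Power Flows

All the power flow approximations named in [1] are linear. For these, the graphical model can be bypassed altogether.

**Theorem 2.** *Consider the DC or LC model with independent nodal injections of arbitrary distribution. Let $a,b,c,d$ be distinct. If $(ab)$ is an edge of the path from $c$ to $d$, then $V_c\perp V_d\mid V_a,V_b$. In particular, S1 and S3 hold.*

*Proof.* By symmetry, assume that $b$ is a child of $a$, and that the subtree $B$ rooted at $b$ contains $d$ but not $c$. Put

$$X=\sum_{k\notin B}G(a,k)P_k,\qquad Y=\sum_{k\in B}P_k .$$

For $j\notin B$ and $k\in B$ we have $G(j,k)=G(j,a)$. So (2) gives

$$\begin{aligned}V_a&=X+G(a,a)Y,&\qquad V_c&=\sum_{k\notin B}G(c,k)P_k+G(c,a)Y,\\ V_b&=V_a+z_{ab}Y,&\qquad V_d&=X+\sum_{k\in B}G(d,k)P_k .\end{aligned}$$

By the left column, conditioning on $(V_a,V_b)$ is the same as conditioning on $(X,Y)$. The injections outside $B$ and those inside $B$ are independent blocks. They remain independent, because each is conditioned on a function of itself. By the right column, $V_c$ then depends only on the first block and $V_d$ only on the second. ∎

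The next result shows that the cancellation found in Section III is exceptional.

**Theorem 3.** *Fix the tree and the line parameters in the DC or LC model, and let the nodal injections be independent nondegenerate Gaussians. Then S2 holds as printed for Lebesgue almost every choice of the nodal variances (DC) or nodal $2\times2$ covariance matrices (LC).*

*Proof.* There are finitely many quartets, and conditional covariances are rational functions of the parameters. It therefore suffices to fix distinct $a,b,c,d$, with $(ab)$ not an edge, and show that the conditional covariance of $V_c,V_d$ given $V_a,V_b$ is not identically zero. We start with the DC model.

*Three independent directions.* Let $g_k=(G(a,k),G(b,k))$. Every route contains the substation line, so $g_k\ne0$. By symmetry, assume that $b$ is not an ancestor of $a$. Its parent $m$ is then a load node, and $m\ne a$. With $\rho=G(a,b)=G(a,m)>0$, we have

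$$g_a=(\rho+s,\ \rho),\qquad g_m=(\rho,\ \rho+t),\qquad g_b=(\rho,\ \rho+t').$$

Here $t'=t+z_{mb}$, and $s,t\ge0$ are not both zero because $m\neq a$. The three pairwise determinants are

$$\rho s+\rho t+st,\qquad \rho s+\rho t'+st',\qquad \rho z_{mb}.\tag{4}$$

All are positive, so any two of $g_a,g_m,g_b$ are linearly independent.

*Reduction to one residual.* Let $w_k$ be the variance of $P_k$. Let $\ell$ be the linear form that minimizes

$$\sum_k w_k\,|G(c,k)-\ell(g_k)|^2,$$

and put $\xi_k=G(c,k)-\ell(g_k)$. Define $\eta_k$ in the same way with $d$ in place of $c$. These residuals are rational in $w$. They remain defined for all $w\ge0$ such that the $g_k$ with $w_k>0$ span the plane.

By Gaussian regression, the conditional covariance is $F=\sum_k w_k\xi_k\eta_k$. The normal equations are $\sum_k w_k\xi_kg_k=\sum_k w_k\eta_kg_k=0$. They cancel the terms that come from differentiating $\xi$ and $\eta$, so

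$$\partial F/\partial w_m=\xi_m\eta_m .$$

A product of nonzero rational functions is nonzero. By symmetry between $c$ and $d$, it remains to show that $\xi_m\not\equiv0$.

*The residual is not identically zero.* Suppose $\xi_m\equiv0$. If $w$ is supported on two nodes with linearly independent vectors $g$, the fit is exact at those two nodes, and by supposition also at $m$. The support $\{a,b\}$ thus gives a form $\ell_0$ that is exact at $a$, $b$ and $m$.

For any other node $k$, choose $j\in\{a,b\}$ such that $g_j,g_k$ are linearly independent. The support $\{j,k\}$ gives a form that is exact at $j$, $k$ and $m$. It agrees with $\ell_0$ on the basis $g_j,g_m$, so it equals $\ell_0$. Hence $\ell_0$ is exact at every node. Row $c$ of $G$ is then a combination of rows $a$ and $b$, which contradicts the invertibility of $G$.

*The LC model.* It suffices to find a nonzero conditional covariance among circularly symmetric complex Gaussian injections. For these, the same argument applies over $\mathbb C$, with $\bar g_k$ in the normal equations, $F=\sum_k w_k\xi_k\bar\eta_k$ and $\partial F/\partial w_m=\xi_m\bar\eta_m$. The entries of $G$ have positive imaginary part, so $g_k\neq0$. Each determinant in (4) is a nonempty sum of products of two line impedances. All such products have argument in $(0,\pi]$, so no determinant vanishes. ∎

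## VI. Conclusion

Once all unconditioned nodes are split into two groups, the theorem of [1] comes down to one observation: two nodes can keep the groups three hops apart only by forming an edge between them. This proves S1 and S3, a version of S2 for groups, and S2 itself under faithfulness. Without an added condition S2 is false, so even an exact quartet test can accept an open line. For linear power flows with Gaussian loads, this happens only on a null set of load covariances.
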